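# A Union-Bound Proof of the Lower Bound on Diagnostic Error in Bipartite Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider diagnosis of independent Boolean components from Boolean tests that are conditionally independent given the component states. For such bipartite Bayesian networks, Rish proved the lower bound $1-p_{max}(\alpha_0+\alpha_1)^c$ on the bit error rate, in terms of the largest prior probability, the largest conditional probabilities of the two test outcomes, and the largest number of tests per component. We give a simpler proof of the full theorem, which replaces summation over the joint distribution by one union bound. The same argument gives the bound $(1-p_{max})(2-\alpha_0-\alpha_1)^c$, the best possible in terms of $p_{max}$, $\alpha_0+\alpha_1$ and $c$.

## 1 Introduction

Faults in a distributed computer system are often inferred from end-to-end tests, or *probes*, each of which involves several components. Since probes are both costly and noisy, one would like to know how much diagnostic error is unavoidable when every component takes part in only a few of them.

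Rish [9] gave such a lower bound for *bit-wise* diagnosis in a bipartite Bayesian network with independent Boolean components and Boolean tests (see [10] for the earlier analysis of block-wise diagnosis). Her proof expands the probability of a correct answer over all states and outcomes, bounds each term, and evaluates the resulting sum.

Here we prove the same theorem by looking at a single event. Noise alone sometimes decides the outcome of a test. When this happens for all tests of a component, we can do no better than guess that component from its prior. A union bound limits the probability of the opposite case, and the theorem follows.

The ideas behind this argument are known. Separating out an input-independent part of a random transition goes back to Doeblin [3]. It underlies the percolation bounds for Bayesian networks of Polyanskiy and Wu [8] and of Makur and Singh [6], which are the closest work in method. In noiseless group testing, Aldridge [1] bounds the error using *totally disguised* items, whose state affects no outcome. Revealing all components but one is the familiar *genie* argument (see, e.g., [4]). Our contribution is to reduce these ideas to a direct proof of Rish's theorem that needs none of the cited results.

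We first describe the model and the existing ways of proving the bound. Next, we give the new proof, followed by corollaries on the optimal form of the bound, on noisy-OR networks, and on error-free diagnosis.

## 2 Background

Let $\mathbf{X}=(X_1,\dots,X_n)$ be the states of the *components* and $\mathbf{T}=(T_1,\dots,T_m)$ the outcomes of the *tests*, where $n,m\ge 1$. All variables take values in $\{0,1\}$, with 1 standing for a fault or a failed test. Each test $T_j$ has a set $\mathbf{pa}_j$ of *parent* components, and the tests having $X_i$ as a parent form its set $ch_i$ of *children*. A *bipartite Bayesian network* specifies the joint distribution

$$P(\mathbf{x},\mathbf{t})=\prod_{i=1}^n P(x_i)\prod_{j=1}^m P(t_j\mid \mathbf{pa}_j). \tag{1}$$

The graph, the priors and the conditional probabilities are arbitrary. As in [9], let

$$c=\max_i|ch_i|,\qquad p_{max}=\max_i\max_{a\in\{0,1\}}P(X_i=a),\qquad \alpha_b=\max_j\max_{\mathbf{pa}_j}P(T_j=b\mid\mathbf{pa}_j),$$

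where $b\in\{0,1\}$ and the last maximum is over all assignments to the parents. Note that $p_{max}\ge 1/2$.

An important special case is the *noisy-OR* model [7],

$$P(T_j=0\mid\mathbf{pa}_j)=\ell_j\prod_{X_i\in\mathbf{pa}_j}q_{ij}^{x_i}, \tag{2}$$

with *link probabilities* $q_{ij}\in[0,1]$ and *leak probabilities* $\ell_j\in[0,1]$. Throughout, $0^0=1$.

## 3 Probabilistic Diagnosis and Its Error

A *diagnosis rule* assigns a guess $X_i'(\mathbf{T})\in\{0,1\}$ to each component. Its *bit error rate* is

$$BER=\frac1n\sum_{i=1}^n P\big(X_i\ne X_i'(\mathbf{T})\big).$$

This rate is minimized by *bit-wise most-likely diagnosis*, $X_i'(\mathbf{t})=\arg\max_a P(X_i=a\mid\mathbf{t})$, with ties broken arbitrarily.

The original proof [9] writes the probability of a correct guess as a sum over joint configurations. It splits the product (1) into the factors that involve $X_i$ and those that do not, and bounds the former by $p_{max}\alpha_0^r\alpha_1^{|ch_i|-r}$, where $r$ children have outcome 0. It then sums out the rest of the network, groups the remaining outcomes by $r$, and applies the binomial theorem. The same calculation can be phrased through *maximal leakage* and its composition rule [5].

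One can also condition on the other components and appeal to general results on channels. For instance, [8, Theorem 8] bounds the contraction of total variation in a network, by an induction that uses simultaneously maximal couplings. Theorems 1–3 of [2] relate the Bayes error to total variation and control it under parallel composition. On these routes, one must first prove the general results and then convert their conclusions to the required form.

The proof below uses no sum over configurations, no induction and no distance between distributions. Its only tools are the union bound and the inequality $1+c\delta\le(1+\delta)^c$, for $\delta\ge0$ and integer $c\ge 0$.

## 4 Lower Bound on Diagnostic Error

**Theorem 1** (Rish [9]). *In any bipartite Bayesian network (1) with Boolean variables, every diagnosis rule, and in particular bit-wise most-likely diagnosis, satisfies*

$$BER\ \ge\ 1-p_{max}(\alpha_0+\alpha_1)^c. \tag{3}$$

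**Proof.** Draw $U_1,\dots,U_m$ uniformly from $[0,1]$, independently of each other and of $\mathbf{X}$, and realize (1) by setting $T_j=1$ exactly when $U_j<P(T_j=1\mid\mathbf{pa}_j)$. All these thresholds lie in the interval $J=[1-\alpha_0,\ \alpha_1]$, of length $\delta=\alpha_0+\alpha_1-1$. So if $U_j\notin J$, then $U_j$ alone decides $T_j$.

Given $i$, let $B$ be the event that $U_j\in J$ for some child $T_j$ of $X_i$. By the union bound, $P(B)\le c\delta$.

Condition on all the $U_j$ and all components other than $X_i$. This leaves $X_i$ with its prior distribution. Outside $B$, it also determines every test outcome, so the guess is a constant and is correct with probability at most $p_{max}$. On $B$, the guess is correct with probability at most $1\le 2p_{max}$. Hence

$$P\big(X_i=X_i'(\mathbf{T})\big)\le p_{max}\big(1+P(B)\big)\le p_{max}(1+c\delta)\le p_{max}(1+\delta)^c.$$

Averaging over $i$ gives (3). □

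Note that mutual independence of the $U_j$ served only to match the model (1). The proof works for any noise vector $(U_1,\dots,U_m)$ that has uniform marginals and is independent of $\mathbf{X}$, even a single disturbance $U_1=\dots=U_m$ shared by all tests. It therefore uses less than the term-by-term estimate of [9], which can fail in that setting: two copies of one fair coin are both 0 with probability $1/2>\alpha_0^2$.

If we do use independence, we can compute $P(B)$ exactly and obtain the optimal bound. This inequality can also be deduced from [2, Theorems 1–3] by conditioning on the other components.

**Corollary 2.** *Under the assumptions of Theorem 1,*

$$BER\ \ge\ (1-p_{max})(2-\alpha_0-\alpha_1)^c. \tag{4}$$

*For any prescribed $p_{max}\in[1/2,1]$, sum $\alpha_0+\alpha_1\in[1,2]$ and integer $c\ge1$, there is a network in which most-likely diagnosis attains equality.*

**Proof.** In the proof above, the complement of $B$ has probability $(1-\delta)^{|ch_i|}\ge(1-\delta)^c$, and on it the guess is wrong with conditional probability at least $1-p_{max}$. Multiplying and averaging over $i$ gives (4).

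For equality, take one component with fault probability $1-p_{max}$ and $c$ tests. Let each test fail with probability $\delta$ if the component is faulty, and never otherwise. Then $\alpha_0=1$ and $\alpha_1=\delta$. The rule that reports a fault exactly when some test fails has error $(1-p_{max})(1-\delta)^c$, and most-likely diagnosis does no worse. □

Applying Theorem 1 to these networks shows that (4) is at least as strong as (3); for $c=0$ the two coincide. For example, if $p_{max}=0.9$, $\alpha_0+\alpha_1=1.5$ and $c=2$, the right side of (3) is negative, while (4) gives $BER\ge0.025$.

We now turn to noisy-OR networks. Following [9], call the graph *$(k,c)$-regular* if every test has $k$ parents and every component has $c=km/n$ children. The first inequality below is Corollary 2 of [9].

**Corollary 3.** *Consider a $(k,c)$-regular noisy-OR network with all $q_{ij}\ge q$ and all $\ell_j\le q_{leak}$, where $q,q_{leak}\in[0,1]$. Let $\gamma=q_{leak}(1-q^k)$. Then every diagnosis rule satisfies*

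$$BER\ge 1-p_{max}(1+\gamma)^{km/n}\qquad\text{and}\qquad BER\ge(1-p_{max})(1-\gamma)^{km/n}. \tag{5}$$

**Proof.** By (2), the threshold of $T_j$ lies in $J_j=[1-\ell_j,\ 1-\ell_jq^k]$, an interval of length at most $\gamma$. Define $B$ using $J_j$ in place of $J$. Then $P(B)\le c\gamma$ and $1-P(B)\ge(1-\gamma)^c$, so the proofs of (3) and (4) apply with $\gamma$ in place of $\delta$. □

Finally, Theorem 1 gives the necessary condition $p_{max}(\alpha_0+\alpha_1)^c\ge1$ for error-free diagnosis, as observed in [9]. Corollary 2 gives more.

**Corollary 4.** *Under the assumptions of Theorem 1, suppose that $p_{max}<1$. Then $BER=0$ requires $\alpha_0=\alpha_1=1$. If $1<\alpha_0+\alpha_1<2$ and $\varepsilon>0$, then $BER\le\varepsilon$ requires*

$$c\ \ge\ \frac{\log\big((1-p_{max})/\varepsilon\big)}{\log\big(1/(2-\alpha_0-\alpha_1)\big)}. \tag{6}$$

**Proof.** The right side of (4) is positive unless $\alpha_0+\alpha_1=2$. Requiring it to be at most $\varepsilon$ and taking logarithms gives (6). □

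## 5 Conclusions

Noise limits the accuracy of any diagnosis based on few tests per component. For Boolean bipartite Bayesian networks, we derived Rish's lower bound from a union bound on the event that some test of a component is not decided by noise alone. Computing the probability of that event exactly gives the best bound that depends only on $p_{max}$, $\alpha_0+\alpha_1$ and $c$. Neither bound accounts for faults hiding one another on a shared probe, the effect studied in [1], so both may be far from the true error in networks with long probes.

## References

[1] M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. arXiv:1801.08590, 2018.

[2] K. Chatzikokolakis, G. Cherubin, C. Palamidessi, and C. Troncoso. Bayes security: A not so average metric. arXiv:2011.03396, 2020.

[3] W. Doeblin. Exposé de la théorie des chaînes simples constantes de Markov à un nombre fini d'états. *Revue Mathématique de l'Union Interbalkanique*, 2:77–105, 1938.

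[4] L. Hintze, L. Krieg, O. Scheftelowitsch, and H. Zhu. Noisy linear group testing: Exact thresholds and efficient algorithms. arXiv:2411.03839, 2024.

[5] I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. arXiv:1807.07878, 2018.

[6] A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

[7] J. Pearl. *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann, 1988.

[8] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.

[9] I. Rish. Distributed systems diagnosis using belief propagation. IBM Research Report RC23763, 2005.

[10] I. Rish, M. Brodie, and S. Ma. Accuracy vs. efficiency trade-offs in probabilistic diagnosis. In *Proceedings of AAAI-2002*, pages 560–566, 2002.
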